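# A Square-Root Threshold between Online and Private Learning under Distributional Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In binary classification, online learnability and differentially private learnability are known to coincide at two extremes: for one function class under all distributions, and for one family of distributions under all VC classes. We study the general case of one VC class $\mathcal F$ and one family $\mathcal U$, and determine exactly which online rates imply private learnability. Let $M_T$ be the optimal expected number of mistakes in $T$ rounds against an oblivious adversary who draws instances from distributions in $\mathcal U$. We show that, for every $T$, a private proper agnostic learner attains excess error $O((M_T+1)^2/T)$. In particular, $M_T=o(\sqrt T)$ implies private learnability. The threshold and the error bound are both sharp. For a class of VC dimension two, $1+4\sqrt T$ mistakes suffice even against adaptive adversaries, yet no private learner beats random guessing. Conversely, private learnability implies $M_T=o(T)$, and no faster rate. For VC dimension one, online and private learnability are equivalent under every constraint.

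## 1 Introduction

The connection between privacy and online learning has shaped much of the recent theory of private classification. A binary class is learnable with approximate differential privacy exactly when it has a finite mistake bound [ALMM19, BLM20]. This excludes even thresholds on an infinite ordered domain. Both fields have therefore turned to assumptions on the distribution of the instances, and it is natural to ask whether the connection survives these assumptions.

Formally, fix a function class $\mathcal F$ and a family $\mathcal U$ of distributions. In the online problem, an adversary draws each instance from a distribution of its choice in $\mathcal U$ [RST11, BK25]. In the private problem, the learner must be private on all inputs, and accurate whenever the marginal of the data lies in $\mathcal U$.

The known results suggest that the two problems are equivalent. When $\mathcal U$ is unrestricted, both are characterized by the Littlestone dimension. When $\mathcal U$ consists of smooth distributions, every VC class is learnable in both senses [HRS20]. Most recently, [BSR26] proved that the families $\mathcal U$ under which *all* VC classes are online learnable are exactly those under which all VC classes are privately learnable. These results leave open the case of a given pair $(\mathcal F,\mathcal U)$, which may be learnable only because of how $\mathcal F$ and $\mathcal U$ fit together.

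We settle this question for VC classes. The equivalence fails, and a sharp threshold on the online rate takes its place. Writing $M_T$ for the minimax number of mistakes,
$$M_T=o(\sqrt T)\quad\Longrightarrow\quad(\mathcal F,\mathcal U)\text{ is privately learnable}\quad\Longrightarrow\quad M_T=o(T),$$
and neither rate can be improved. Our results are information-theoretic. The learners know $\mathcal F$ and $\mathcal U$, and we do not optimize their sample size or running time.

### 1.1 Formal Results Outline

**Fast Online Rates.** A mistake bound at a single horizon $T$ yields a private learner with excess error at most $400(M_T+1)^2/T$ (Theorem 2). The main step constructs *stable covers* (Theorem 5). These are finite covers of $\mathcal F$, one for each distribution in $\mathcal U$, such that the covers of all distributions near $\mu$ share a common cover for $\mu$.

**The Square-Root Rate.** For every $p\in(0,1]$, we give a pair of VC dimension two with $M_T\le1+4\sqrt{pT}$ on which private learners cannot guarantee error below $p/2$ (Theorem 6). Thus $M_T^2/T$ is the right order for the worst-case private error.

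**The Converse.** Every privately learnable VC pair is learnable against oblivious adversaries (Theorem 8), although the rate may be arbitrarily slow (Proposition 10). In VC dimension one, any sublinear rate implies private learnability (Proposition 9). Our counterexample therefore has the smallest possible dimension.

### 1.2 Related Works

**Private and Online Learning.** The implication from online to private learning is due to [BLM20]. It was sharpened by [GGKM21], who introduced irreducible classes. Golowich [Gol21] proved that a real-valued class is privately learnable if its sequential fat-shattering dimension satisfies $\liminf_{\eta\to0}\eta\,\mathrm{sfat}_\eta=0$. That work is the closest to ours in technique: we use irreducibility, and we adapt Golowich's filtering of irreducible classes down to a family of representatives. In our setting the queries are distributions, which the learner never observes, and the growth condition has to be derived from a mistake bound. For partial classes and infinite label spaces, private learning implies online learning [FHM+24], and the converse was recently refuted [Sep26]. All classes in this paper are total and binary.

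**Distributional Constraints.** Constrained adversaries were introduced in [RST11]. Blanchard and Kpotufe [BK25] characterized online learnability of pairs $(\mathcal F,\mathcal U)$. We use their theorem for oblivious adversaries, a variant of their trees of distributions, and their recursive construction of level sets. The closest earlier result is the characterization in [BSR26] by generalized smoothness, which is a property of $\mathcal U$ alone.

**Lower Bounds for Privacy.** Both of our lower bounds reduce from the interior point problem [BNSV15]. The idea of placing its input along a random branch of a tree is from [FHM+24]. Random walks on expanders of large girth were used for lower bounds on private network design in [BCK11].

## 2 Formal Setup and Preliminaries

We take the instance space $\mathcal X$ to be countable, so that no measurability questions arise. Let $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ be nonempty, and let $\mathcal U$ be a nonempty family of distributions on $\mathcal X$. We write $d_\mu(f,g):=\mu(f\ne g)$.

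### 2.1 Online Learning under Constraints

**Definition 1 (Mistake bound).** An *oblivious adversary* fixes $f\in\mathcal F$ and $\mu_1,\dots,\mu_T\in\mathcal U$. In round $t$, the learner sees an independent draw $x_t\sim\mu_t$, predicts its label, and then sees $f(x_t)$. We denote by $M_T$ the minimax expected number of mistakes, where learners may be randomized. The pair is *online learnable* if $M_T=o(T)$.

An *adaptive* adversary may choose the distributions and labels as the game proceeds, provided the labels remain consistent with some $f\in\mathcal F$.

The sequence $M_T$ is non-decreasing. By averaging, it does not change when mixtures are added to $\mathcal U$. We therefore assume throughout that **$\mathcal U$ is closed under mixtures**.

**Definition 2 (Separated trees).** A *$\rho$-separated tree* of depth $k$ consists of distributions $\mu_v\in\mathcal U$ for $v\in\{0,1\}^{<k}$ and functions $f_\sigma\in\mathcal F$ for $\sigma\in\{0,1\}^k$, such that $d_{\mu_v}(f_\sigma,f_{\sigma'})\ge\rho$ whenever $\sigma$ extends $v0$ and $\sigma'$ extends $v1$.

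**Theorem 1 ([BK25, Theorem 3]).** *Let $\mathcal F$ have finite VC dimension. If, for every $\rho>0$, the depth of $\rho$-separated trees is bounded, then $M_T=o(T)$.*

The original statement uses "$\epsilon$-shattered" trees. The leaf functions of such a tree form an $\epsilon/3$-separated tree, which gives the version above.

### 2.2 Private Learning under Constraints

An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-private* if $\mathbb P(\mathcal A(S)\in E)\le e^\varepsilon\,\mathbb P(\mathcal A(S')\in E)+\delta$ for all events $E$ and all inputs $S,S'$ that differ in one entry.

**Definition 3 (Private error).** An error level $\alpha$ is *privately attainable* if the following holds for all $\varepsilon,\beta\in(0,1)$. For each $\delta\in(0,1)$ there is an $(\varepsilon,\delta)$-private learner, with sample size $n(\delta)=o(1/\delta)$ as $\delta\to0$, whose output satisfies $d_\mu(\hat h,f)\le\alpha$ with probability at least $1-\beta$ whenever the sample is i.i.d. from some $\mu\in\mathcal U$ and labeled by some $f\in\mathcal F$.

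We denote by $\alpha^\star(\mathcal F,\mathcal U)$ the infimum of the attainable levels. The pair is *privately learnable* if $\alpha^\star(\mathcal F,\mathcal U)=0$.

This definition is permissive, which strengthens our lower bounds. Our learners use only $\operatorname{polylog}(1/\delta)$ examples.

## 3 Private Learnability from Fast Online Rates

For a distribution $Q$ on $\mathcal X\times\{0,1\}$, write $\operatorname{err}_Q(f):=Q(f(x)\neq y)$. Our main result is the following.

**Theorem 2.** *There is a universal constant $C$ with the following property. Let $\mathcal F$ have VC dimension at most $d$, where $d\geq1$. For all $T\ge1$ and $\varepsilon,\delta,\beta\in(0,1)$, there is an $(\varepsilon,\delta)$-private learner using*
$$n\le(2T)^{Cd(M_T+1)}\cdot\frac1\varepsilon\log^2\frac{2}{\varepsilon\delta\beta}$$
*examples such that, for every $Q$ with marginal in $\mathcal U$, its output $\hat f\in\mathcal F$ satisfies with probability at least $1-\beta$*
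$$\operatorname{err}_Q(\hat f)\le\inf_{f\in\mathcal F}\operatorname{err}_Q(f)+\frac{400\,(M_T+1)^2}{T}.$$

**Corollary 3.** *If $\mathcal F$ has finite VC dimension, then $\alpha^\star(\mathcal F,\mathcal U)\le400\liminf_{T\to\infty}M_T^2/T$. In particular, the pair is privately learnable whenever $\liminf_{T\to\infty}M_T/\sqrt T=0$.*

Littlestone classes have $M_T=O(1)$, and VC classes under smooth distributions have $M_T=O(\log T)$. The corollary thus contains private learnability in both settings. It requires neither a finite Littlestone dimension nor a base measure.

**Rank.** The proof goes through a combinatorial parameter. Fix scales $0<\eta\le\rho/2$. For each $\mu\in\mathcal U$, fix a partition $\mathcal P_\mu$ of $\mathcal F$ into at most $N$ nonempty *cells* of $d_\mu$-diameter at most $\eta$. By Haussler's covering bound [Hau95], one can take
$$N\le e(d+1)(4e/\eta)^d.\tag{1}$$
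Two cells $C,C'\in\mathcal P_\mu$ are *far* if $d_\mu(f,f')\ge\rho$ for all $f\in C$ and $f'\in C'$.

**Definition 4 (Rank).** The empty set has rank $-1$, and every nonempty $V\subseteq\mathcal F$ has $\operatorname{rk}(V)\ge0$. For $j\geq0$, we have $\operatorname{rk}(V)\ge j+1$ if there are $\mu\in\mathcal U$ and far cells $C,C'\in\mathcal P_\mu$ such that $V\cap C$ and $V\cap C'$ both have rank at least $j$.

This is a variant of the two-scale dimension in [BK25, Appendix A.1]. When the cells are small, an adversary can spend $1/\rho$ rounds on each level of the recursion while revealing almost nothing about the later levels.

**Lemma 4.** *Let $b,k\ge1$ be integers, $\rho=1/b$ and $\eta\le1/(16kb)$. If $\operatorname{rk}(\mathcal F)\ge k$, then $M_{kb}\ge k/4$.*

A rate $o(\sqrt T)$ therefore lets us choose scales at which the rank is much smaller than $1/\rho$. The next theorem is useful precisely in that regime.

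**Theorem 5 (Stable covers).** *Suppose that $D:=\operatorname{rk}(\mathcal F)$ is finite. There are sets $\Lambda(\mu)\subseteq\mathcal F$, for $\mu\in\mathcal U$, of size at most $K:=\exp((2N+2)^{D+2})$, with the following property. For every $\mu\in\mathcal U$ and $f\in\mathcal F$, there is $g^\star\in\mathcal F$ such that*

1. *$d_\mu(f,g^\star)\le(10D+9)\rho$;*
2. *$g^\star\in\Lambda(\mu')$ for every $\mu'\in\mathcal U$ satisfying $|d_\mu-d_{\mu'}|\le\rho$ on $\mathcal F\times\mathcal F$.*

Independent samples from $\mu$ lead to different estimates $\mu'$, but their covers all contain the same function $g^\star$. An element that appears in many lists can then be selected privately. The results of this section are proved in Appendix A.

## 4 Failure of Private Learning at the Square-Root Rate

We next construct a pair for which Corollary 3 is tight.

For each integer $R\ge1$, fix a finite connected regular graph $G_R$, with vertex set $Z_R$, degree at least $3$ and girth at least $20R$. We require its random walk operator $P$ to satisfy
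$$\|P\varphi-\bar\varphi\|_2\le\frac1R\,\|\varphi-\bar\varphi\|_2\qquad\text{for all }\varphi:Z_R\to\mathbb R.\tag{2}$$
Here the mean $\bar\varphi$ and the norm refer to the uniform distribution. The non-bipartite Ramanujan graphs of [LPS88] provide such graphs. Let $\operatorname{dist}$ be the graph distance in the disjoint union of the $G_R$, which is infinite between components.

The instance space consists of a dummy point $\bot$ and all pairs $(z,s)$ with $z\in Z_R$ and $s\in\{R,\dots,2R-1\}$, for $R\geq1$. The class $\mathcal F_{\rm ball}$ has one function for each vertex $v$:
$$f_v(z,s):=\mathbb 1[\operatorname{dist}(v,z)\le s],\qquad f_v(\bot):=0.$$
For $p\in(0,1]$, a distribution in $\mathcal U_p$ returns $\bot$ with probability $1-p$. Otherwise it draws a vertex $z$ from an arbitrary law, and then draws $s$ uniformly among the radii allowed for $z$.

**Theorem 6.** *The class $\mathcal F_{\rm ball}$ has VC dimension at most two, and the following hold for every $p\in(0,1]$.*

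1. *Some online learner makes at most $1+4\sqrt{pT}$ expected mistakes against every adaptive adversary constrained to $\mathcal U_p$.*
2. *For all $\alpha<p/2$ and $\varepsilon>0$, every $(\varepsilon,\delta)$-private learner with $n$ examples, proper or not, satisfies*
$$\inf_{\mu\in\mathcal U_p,\ f\in\mathcal F_{\rm ball}}\mathbb P\big(d_\mu(\hat h,f)\le\alpha\big)\le n\delta.$$

*In particular, $\alpha^\star(\mathcal F_{\rm ball},\mathcal U_p)\ge p/2$.*

The two parts use different properties of the graphs. After one positive example, the online learner works inside a tree, where each mistake shrinks the diameter of the set of candidates. The lower bound uses expansion. From an accurate hypothesis we build a level function that decreases along most random walks. If the data lie on part of a random path, the highest point of the path is then an interior point of the data, and such a point cannot be found privately. The proof is in Appendix C.

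Taking $p=1$ and using Corollary 3 gives the threshold.

**Corollary 7.** *Let $\phi:\mathbb N\to[1,\infty)$. Every pair with finite VC dimension and $M_T=O(\phi(T))$ is privately learnable if and only if $\liminf_{T\to\infty}\phi(T)/\sqrt T=0$.*

## 5 Online Learnability from Private Learnability

The other direction of the classical equivalence holds under every constraint.

**Theorem 8.** *If $\mathcal F$ has finite VC dimension and $(\mathcal F,\mathcal U)$ is privately learnable, then $M_T=o(T)$.*

**Function Classes of VC Dimension 1.** For these classes the necessary condition is also sufficient. In particular, $\mathcal F_{\rm ball}$ has VC dimension exactly two.

**Proposition 9.** *If $\mathcal F$ has VC dimension at most one, then $(\mathcal F,\mathcal U)$ is privately learnable if and only if $M_T=o(T)$.*

The same classes show that the rate in Theorem 8 cannot be improved.

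**Proposition 10.** *For every $\phi(T)=o(T)$, there is a privately learnable pair of VC dimension one with $M_T\ge\phi(T)$ for infinitely many $T$.*

These three results are proved in Appendix D.

## 6 Conclusion

For VC classes under distributional constraints, an online rate $o(\sqrt T)$ guarantees private learnability, and a linear rate rules it out. Both outcomes occur in between. Two questions remain.

**Open question 1:** *Does $M_T=o(\sqrt T)$ imply private learnability when $\mathcal F$ has infinite VC dimension?* Theorem 5 needs only bounded covering numbers, but our learner also uses uniform convergence to estimate $d_\mu$.

**Open question 2:** *Can the sample size in Theorem 2 be made polynomial in $d$ and $T$?*

## A Proofs for Fast Online Rates

Rank is monotone under inclusion. Unrolling Definition 4, the inequality $\operatorname{rk}(\mathcal F)\ge k$ provides a *cell tree* of depth $k$, consisting of:

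- a distribution $\mu_v\in\mathcal U$ and far cells $C_{v0},C_{v1}\in\mathcal P_{\mu_v}$ for each $v\in\{0,1\}^{<k}$;
- a function $f_\sigma\in\bigcap_{i=1}^kC_{\sigma_{\le i}}$ for each $\sigma\in\{0,1\}^k$.

Given a cell tree, we also fix a representative $g_w\in C_w$ of each of its cells.

### A.1 Mistake Lower Bound

**Proof of Lemma 4.** Take a cell tree of depth $k$ and draw $\sigma$ uniformly. The adversary uses the target $f_\sigma$ and plays $k$ blocks of $b$ rounds, with distribution $\mu_{\sigma_{<i}}$ in block $i$.

Consider first an ideal game in which block $i$ is labeled by $g_{\sigma_{\le i}}$ instead. Write $v=\sigma_{<i}$. With probability at least $1-(1-1/b)^b\ge1-1/e$, block $i$ contains a point where $g_{v0}$ and $g_{v1}$ disagree. Until the label of the first such point is revealed, the transcript does not depend on $\sigma_i$. The learner therefore errs on this point with probability $1/2$. The expected number of blocks containing a mistake is at least $k(1-1/e)/2$.

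The functions $f_\sigma$ and $g_{\sigma_{\le i}}$ share a cell of $\mathcal P_{\mu_v}$. The real and ideal games can thus be coupled to agree except with probability $kb\eta\le1/16$. In the real game, the expected number of blocks containing a mistake is at least
$$k\left(\frac{1-1/e}{2}-\frac1{16}\right)\ge\frac k4.$$
Some fixed $\sigma$ achieves this bound. ∎

### A.2 Construction of Stable Covers

Throughout this subsection, $D=\operatorname{rk}(\mathcal F)$ is finite.

**Cores.** For nonempty $V\subseteq\mathcal F$ and $\mu\in\mathcal U$, the *core* $V^\mu$ is the union of the cells $C\in\mathcal P_\mu$ with $\operatorname{rk}(V\cap C)=\operatorname{rk}(V)$. No two of these cells are far, by the definition of rank. Hence
$$d_\mu(g,g')\le\rho+2\eta\le2\rho\qquad\text{for all }g,g'\in V^\mu.\tag{3}$$

**Robustness.** Let $j\geq0$. A set $V$ is *$(j,0)$-robust* if $\operatorname{rk}(V)\ge j$. It is *$(j,\ell+1)$-robust* if, for every $\mu\in\mathcal U$, some cell $C\in\mathcal P_\mu$ makes $V\cap C$ a $(j,\ell)$-robust set. Robustness passes to supersets, by induction on $\ell$. It is therefore also preserved when $\ell$ decreases.

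A *query tree* is a finite tree whose nodes are subsets of $\mathcal F$. Each inner node $V$ carries a distribution $\mu\in\mathcal U$, and its children are the sets $V\cap C$ for $C\in\mathcal P_\mu$. The leaves partition the root. Unrolling the definition of robustness gives two facts.

- **(R1)** If $V$ is not $(j,\ell)$-robust, it is the root of a query tree of depth at most $\ell$ whose leaves all have rank less than $j$.
- **(R2)** If $L$ is $(j,\ell+1)$-robust, then every query tree with root $\mathcal F$ and depth at most $\ell$ has a leaf $A$ such that $L\cap A$ is $(j,1)$-robust.

Set
$$B:=(N+1)^{D+1},\qquad\ell_D:=B,\qquad\ell_{j-1}:=2\ell_j+1.$$
For $0\le j\le D$, call $L\subseteq\mathcal F$ *$j$-irreducible* if it has rank exactly $j$ and is $(j,\ell_j+1)$-robust. Such a set intersects each of its cores.

We first show that finitely many functions approximate all the cores of an irreducible set.

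**Lemma 11.** *For every $j$-irreducible $L$, there is $S(L)\subseteq\mathcal F$ with $|S(L)|\le B$ such that, for every $\mu\in\mathcal U$, some element of $S(L)$ is within $d_\mu$-distance $2\rho$ of an element of $L^\mu$.*

**Proof.** Call a sequence $(f_i,\mu_i,C_i)_i$ with $C_i\in\mathcal P_{\mu_i}$ a *ladder* if, for each $i$:

- $f_s\in C_i$ for all $s>i$;
- the $\mathcal P_{\mu_i}$-cell of $f_s$ is far from $C_i$ for all $s\le i$.

Subsequences of ladders are ladders.

We claim that the functions in a ladder of length $(N+1)^k$ form a set of rank at least $k$. This is clear for $k=0$. For the inductive step, let $t=(N+1)^k$ and take a ladder of length $Nt+t$. Its last $t$ functions lie in $C_{Nt}$. Among the first $Nt$ functions, at least $t$ share a cell of $\mathcal P_{\mu_{Nt}}$, and this cell is far from $C_{Nt}$. Both groups have rank at least $k$, so the whole set has rank at least $k+1$. In particular, there is no ladder of length $B$.

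Now start from $V_0=L$. At step $i\le B$ we have a $(j,\ell_j+2-i)$-robust set $V_{i-1}\subseteq L$, and we pick $f_i\in V_{i-1}$. If $\{f_1,\dots,f_i\}$ has the required property, we stop. Otherwise, for some $\mu_i$, each of $f_1,\dots,f_i$ is at distance more than $2\rho$ from every element of $L^{\mu_i}$. Choose $C_i\in\mathcal P_{\mu_i}$ such that $V_i:=V_{i-1}\cap C_i$ is $(j,\ell_j+1-i)$-robust. Then $C_i\subseteq L^{\mu_i}$. Since $2\rho-\eta\ge\rho$, the cells of $f_1,\dots,f_i$ are far from $C_i$.

The procedure builds a ladder, so it must stop by step $B$. ∎

**Representatives.** Say that $A\subseteq\mathcal F$ *captures* a $j$-irreducible set $L$ if $\operatorname{rk}(A)=j$ and $L\cap A$ is $(j,1)$-robust. In this case every $\mu$ has a cell $C$ with $\operatorname{rk}(L\cap A\cap C)=j$, so
$$L^\mu\cap A^\mu\ne\emptyset\qquad\text{for all }\mu\in\mathcal U.\tag{4}$$
Every irreducible set captures itself. By Zorn's lemma, fix a maximal family $\mathcal R_j$ of $j$-irreducible sets such that no set captures two members of $\mathcal R_j$. By maximality, for every $j$-irreducible $L$, some set captures both $L$ and a member of $\mathcal R_j$.

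**The covers.** For $\mu\in\mathcal U$, we define query trees $\mathcal T_D(\mu),\dots,\mathcal T_{-1}(\mu)$ with root $\mathcal F$. The tree $\mathcal T_D(\mu)$ makes the single query $\mu$. To obtain $\mathcal T_{j-1}(\mu)$ from $\mathcal T_j(\mu)$, take each leaf of rank $j$ that is not $j$-irreducible, and expand it using (R1) with $\ell=\ell_j+1$. By downward induction:

- $\mathcal T_j(\mu)$ has depth at most $\ell_j$;
- each of its leaves lies in one cell of $\mathcal P_\mu$;
- each of its leaves either has rank at most $j$ or is $i$-irreducible for some $i>j$.

Define
$$\Lambda(\mu):=\bigcup_{j=0}^D\ \bigcup\big\{S(L):L\in\mathcal R_j\text{ is captured by a leaf of }\mathcal T_j(\mu)\big\}.$$

**Proof of Theorem 5.** Each leaf captures at most one member of $\mathcal R_j$. Since $\ell_0\le(2N+2)^{D+1}$, we have $|\Lambda(\mu)|\le(D+1)N^{\ell_0}B\le K$.

*Choice of a rank.* Fix $\mu$ and $f$. For $0\le i\le D$, let
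$$e_i:=\inf\{d_\mu(f,g):L\text{ is }i\text{-irreducible},\ g\in L^\mu\},$$
with $\inf\emptyset=\infty$. The leaf of $\mathcal T_{-1}(\mu)$ containing $f$ is nonempty, hence irreducible, and its core at $\mu$ is the cell of $f$. Thus $e_i=0$ for some $i$. Choose $j$ to minimize $e_j-10\rho j$. Then
$$e_j\le10\rho D,\qquad\text{and}\qquad e_i\ge e_j+10\rho\quad\text{for all }i>j.\tag{5}$$

*Choice of $g^\star$.* Take a $j$-irreducible $L$ whose core $L^\mu$ has an element within $e_j+\rho$ of $f$. Take $L_\star\in\mathcal R_j$ and a set $A$ that captures both $L$ and $L_\star$. By (4), $A^\mu$ intersects both $L^\mu$ and $L_\star^\mu$. Applying (3) to these three cores gives
$$d_\mu(f,g)\le e_j+7\rho\qquad\text{for all }g\in L_\star^\mu.\tag{6}$$
Lemma 11 now provides $g^\star\in S(L_\star)$ with $d_\mu(f,g^\star)\le e_j+9\rho\le(10D+9)\rho$. This choice depends only on $\mu$ and $f$.

*Stability.* Let $\mu'\in\mathcal U$ satisfy $|d_\mu-d_{\mu'}|\le\rho$. By (R2), the tree $\mathcal T_j(\mu')$ has a leaf $A'$ such that $L_\star\cap A'$ is $(j,1)$-robust. In particular, $\operatorname{rk}(A')\ge j$, and there is some $g\in A'\cap L_\star^\mu$.

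Suppose that $\operatorname{rk}(A')>j$. Then $A'$ is $i$-irreducible for some $i>j$, and there is some $g'\in A'\cap(A')^\mu$. The leaf $A'$ lies in one cell of $\mathcal P_{\mu'}$, so $d_\mu(g,g')\le\eta+\rho\le2\rho$. By (6),
$$e_i\le d_\mu(f,g')\le e_j+9\rho,$$
which contradicts (5). Hence $\operatorname{rk}(A')=j$. The leaf $A'$ therefore captures $L_\star$, and $g^\star\in\Lambda(\mu')$. ∎

### A.3 The Private Learner

We use the following selection procedure.

**Theorem 12 ([GKM20, Lemma 36], as stated in [Gol21, Section 2.4]).** *For $\varepsilon,\delta,\beta\in(0,1)$, there is an algorithm that takes $m$ subsets of a possibly infinite universe, each of size at most $K$, and is $(\varepsilon,\delta)$-private under the replacement of one subset. With probability at least $1-\beta$, the number of subsets containing its output is within $O\big(\frac1\varepsilon\log\frac{mK}{\varepsilon\delta\beta}\big)$ of the maximum over all elements.*

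**Proof of Theorem 2.** Let $k=\lfloor4M_T\rfloor+1$. If $k>T$, the claimed excess error exceeds $1$ and there is nothing to prove. Otherwise set
$$b=\lfloor T/k\rfloor,\qquad\rho=1/b\le2k/T,\qquad\eta=1/(16T).$$
Since $M_{kb}\le M_T<k/4$, Lemma 4 gives $D\le k-1$. Take $\Lambda$ and $K$ from Theorem 5. By (1), $\log K\le(2T)^{O(dk)}$.

The learner splits its sample into $m$ batches of size $n_0$ and turns each batch into a list, as follows.

1. Let $\hat d$ and $\widehat{\operatorname{err}}$ be the empirical distance and error on the batch.
2. Choose $\mu'\in\mathcal U$ with $|d_{\mu'}-\hat d|\le\rho/2$ on $\mathcal F\times\mathcal F$. If there is none, the list is empty.
3. List all $g\in\Lambda(\mu')$ with $\widehat{\operatorname{err}}(g)\le\min_{f\in\mathcal F}\widehat{\operatorname{err}}(f)+(10k+1)\rho$.

It then applies Theorem 12 to the lists, with universe $\mathcal F$ and confidence parameter $\beta/2$. One example affects only one list, so the learner is $(\varepsilon,\delta)$-private.

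Choose $m=O\big(\frac1\varepsilon\log\frac{2K}{\varepsilon\delta\beta}\big)$ larger than the additive error in Theorem 12. Let $\mu$ be the marginal of $Q$. The sets $\{f\neq g\}$ have VC dimension $O(d)$. By uniform convergence, some $n_0=O(\rho^{-2}(d+\log(2m/\beta)))$ ensures that, with probability at least $1-\beta/2$, every batch satisfies
$$|\hat d-d_\mu|\le\rho/2\ \text{ on }\mathcal F\times\mathcal F,\qquad|\widehat{\operatorname{err}}-\operatorname{err}_Q|\le\rho/2\ \text{ on }\mathcal F.$$

Assume this event, and write $\mathrm{OPT}=\inf_{\mathcal F}\operatorname{err}_Q$. Fix $f$ with $\operatorname{err}_Q(f)\le\mathrm{OPT}+\rho$, and let $g^\star$ be given by Theorem 5 for $(\mu,f)$. Then $\operatorname{err}_Q(g^\star)\le\mathrm{OPT}+10k\rho$. Step 2 succeeds in every batch, and its choice satisfies $|d_\mu-d_{\mu'}|\le\rho$. Hence $g^\star$ belongs to all $m$ lists.

Except with probability $\beta/2$, the selected function therefore belongs to at least one list. Every listed function has excess error at most
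$$(10k+2)\rho\le\frac{24k^2}T\le\frac{400(M_T+1)^2}T.$$
Finally, since $\rho\geq1/T$, the sample size $mn_0$ satisfies the stated bound. ∎

## B An Interior Point Bound

Both lower bounds use the following form of the interior point bound. The first step of its proof is the recursion of [BNSV15]. We repeat it because we need a success probability close to $n\delta$.

**Lemma 13.** *For all $n\ge1$, $\varepsilon,\gamma>0$ and $\delta\ge0$, there is an integer $J$ with the following property. For every $(\varepsilon,\delta)$-private $\mathcal A:[J]^n\to[J]$, there is a distribution $\nu$ on $[J]$ such that*
$$\mathbb P_{a\sim\nu^n}\big(\min\operatorname{supp}\nu\le\mathcal A(a)\le\max\operatorname{supp}\nu\big)\le n\delta+\gamma.$$

**Proof.** *Step 1: hard datasets.* Fix an integer $q\ge2$. For each $m$, we construct a random dataset in some $[J_m]^m$ on which every $(1,\delta')$-private algorithm finds an interior point with probability at most $m(e/q+\delta')$. Here an interior point is any point between the smallest and largest entries, inclusive.

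We use one observation. If a uniform symbol in $[q]$ is independent of the rest of the input and affects only one entry, the algorithm guesses it with probability at most $e/q+\delta'$. This follows by comparing with the input in which the symbol equals $1$. It settles the case $m=1$, with $J_1=q$.

For the inductive step, identify $[J_{m+1}]$ with $[q]^{J_m+1}$ in lexicographic order. Draw a hard dataset $a\in[J_m]^m$ and an independent uniform string $y$. The new dataset consists of $y$ and, for each $i$, the first $a_i$ symbols of $y$ padded with ones. Let $\ell$ be the length of the longest common prefix of $y$ and the algorithm's output.

An interior output has $\ell\ge\min_ia_i$. The event $\ell>\max_ia_i$ requires guessing a symbol that affects only the entry $y$, so it has probability at most $e/q+\delta'$. The map $a\mapsto\ell$, clipped to $[J_m]$, is $(1,\delta')$-private. By induction, $\min_ia_i\le\ell\le\max_ia_i$ has probability at most $m(e/q+\delta')$. Adding the two bounds completes the step.

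*Step 2: sampling.* Let $\mathcal A'$ take $m$ entries, draw $n$ of them with replacement, and run $\mathcal A$. Fix inputs $a,a'$ that differ at index $i$, and an event $E$. Let $W\sim\mathrm{Bin}(n,1/m)$ count the draws of $i$. Let $p_0$ be the probability of $E$ given $W=0$, which is the same for both inputs.

Redrawing each occurrence of $i$ uniformly among the other indices changes at most $W$ entries. The resulting sample is independent of $W$, and has the law of the original sample given $W=0$. With $\kappa:=\mathbb E e^{\varepsilon W}=(1+(e^\varepsilon-1)/m)^n$, group privacy gives
$$\mathbb P(\mathcal A'(a)\in E)\le\kappa p_0+\delta',\qquad\text{where }\delta':=\delta\,\frac{\kappa-1}{e^\varepsilon-1}.$$
Also, $\mathbb P(\mathcal A'(a')\in E)\ge(1-1/m)^np_0$.

As $m\to\infty$, we have $\kappa(1-1/m)^{-n}\to1$ and $m\delta'\to n\delta$. For large $m$, the algorithm $\mathcal A'$ is therefore $(1,\delta')$-private with $m\delta'\le n\delta+\gamma/2$. Take $q\ge2em/\gamma$ and $J=J_m$. By Step 1, there is a dataset on which $\mathcal A'$ succeeds with probability at most $n\delta+\gamma$. Let $\nu$ be its empirical distribution. ∎

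## C Proofs for the Square-Root Rate

### C.1 VC Dimension and Mistake Bound

In $G_R$, every ball of radius $8R$ induces a tree. This tree contains all shortest paths between vertices within $4R$ of its center. Consequently, any four vertices within $4R$ of a common vertex satisfy the four-point inequality for trees:
$$\operatorname{dist}(w,w')+\operatorname{dist}(u,z)\le\max\big\{\operatorname{dist}(u,w)+\operatorname{dist}(w',z),\ \operatorname{dist}(u,w')+\operatorname{dist}(w,z)\big\}.\tag{7}$$

**Proof of the VC bound.** Suppose that three points $(z_i,s_i)$ are shattered. They lie in one component $G_R$. Choose $v_i$ such that $f_{v_i}$ is $0$ on the $i$th point and $1$ on the other two. By symmetry, assume that $\operatorname{dist}(v_1,v_2)$ is the largest distance among $v_1,v_2,v_3$. The vertices $v_2,v_3,z_3$ are within $4R$ of $v_1$, so (7) gives
$$\operatorname{dist}(v_1,v_2)+\operatorname{dist}(v_3,z_3)\le\operatorname{dist}(v_1,v_2)+s_3.$$
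This contradicts $f_{v_3}(z_3,s_3)=0$. ∎

**Proof of Theorem 6(1).** Let $V_t$ be the set of vertices $v$ for which $f_v$ equals $1$ on all positive examples seen before round $t$. The learner predicts $1$ exactly when $f_v(x_t)=1$ for all $v\in V_t$. It errs only on positive examples. After the first positive example, $V_t$ lies in one component $G_R$ and has diameter at most $4R$.

Consider a later mistake on $x_t=(z,s)$. Its *gap* $\Gamma_t:=\max_{v\in V_t}\operatorname{dist}(v,z)-s$ is positive. Apply (7) to a vertex $u$ attaining this maximum and to any $w,w'\in V_{t+1}$. Since $w$ and $w'$ are within $s$ of $z$,
$$\operatorname{diam}V_{t+1}\le\operatorname{diam}V_t-\Gamma_t.$$
For any $\theta>0$, at most $4/\theta$ of these mistakes therefore have gap larger than $\theta R$.

Given the past and the center $z\in Z_R$, the radius is uniform over $R$ consecutive integers. So in each round, the conditional probability of an instance with gap in $(0,\theta R]$ is at most $p\theta$. The expected number of mistakes is at most $1+4/\theta+p\theta T$. Take $\theta=2/\sqrt{pT}$. ∎

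### C.2 Level Sets on an Expander

The recursion in the next proof has the form of the level sets in [BK25, Section 5.2]. Here, expansion forces it to terminate.

**Lemma 14.** *Let $\gamma,\tau>0$ satisfy $\frac1R+\frac2{\gamma^2R^2}<\tau$. For every $\varphi:Z_R\to[0,1]$, there is a function $\operatorname{lev}:Z_R\to\{0,1,2,\dots\}$ such that:*

1. *$\operatorname{lev}(v)\ge1$ whenever $P\varphi(v)\ge\bar\varphi+\gamma$;*
2. *for every $v$, a uniform neighbor $w$ of $v$ satisfies $\operatorname{lev}(w)<\max\{\operatorname{lev}(v),1\}$ with probability at least $1-\tau$.*

**Proof.** Let $A=\{v:P\varphi(v)\ge\bar\varphi+\gamma\}$. If $A$ is empty, take $\operatorname{lev}=0$. Otherwise, (2) and Chebyshev's inequality give $|A|/|Z_R|\le1/(\gamma R)^2$. Applying (2) to indicators, every nonempty set $S$ with $|S|\le2|A|$ satisfies
$$\frac1{|S|}\sum_{v\in S}P\mathbb 1_S(v)\le\frac{|S|}{|Z_R|}+\frac1R<\tau.\tag{8}$$

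Starting from $A$, repeatedly add a vertex that has at least a $\tau$ fraction of its neighbors in the current set. Suppose that $|A|$ vertices were added. The resulting set would have size $2|A|$ and span at least $\tau\Delta|A|$ edges, where $\Delta$ is the degree. This contradicts (8). The process therefore stops at a set $\mathcal L_1\supseteq A$ of size less than $2|A|$.

Define
$$\mathcal L_{k+1}:=\{v\in Z_R:P\mathbb 1_{\mathcal L_k}(v)\ge\tau\},\qquad k\geq1.$$
The stopping rule gives $\mathcal L_2\subseteq\mathcal L_1$, so the sets are nested by induction. By (8), they decrease strictly until they are empty.

Let $\operatorname{lev}(v)$ be the number of these sets that contain $v$. Part 1 holds because $A\subseteq\mathcal L_1$. For part 2, let $k=\max\{\operatorname{lev}(v),1\}$. Then $v\notin\mathcal L_{k+1}$, so less than a $\tau$ fraction of its neighbors lie in $\mathcal L_k$. ∎

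### C.3 The Privacy Lower Bound

**Proof of Theorem 6(2).** Fix a private learner, and any $\gamma>0$ with $\alpha\le p(1/2-\gamma)$. Take $J$ from Lemma 13 and set $\tau=\gamma/J$. Choose $R\ge J$ large enough that Lemma 14 applies and $n2^{-6R}\le\gamma$.

Up to radius $8R$, balls in $G_R$ are balls in a regular tree of degree at least $3$, so their size at least doubles at each step. A ball of radius $2R$ thus contains at most a $2^{-6R}$ fraction of $Z_R$.

*The reduction.* On input $(a_1,\dots,a_n)\in[J]^n$, draw a stationary simple random walk $\pi_1,\dots,\pi_J$ on $G_R$. Independently replace each entry $a$ by a labeled example:

- with probability $1-p$, use $\bot$ with label $0$;
- with probability $p/2$, use a uniform vertex of $Z_R$ and a uniform radius, with label $0$;
- with probability $p/2$, use a uniform neighbor of $\pi_a$ and a uniform radius, with label $1$.

Run the learner to obtain $\hat h$. Let $\varphi(z)$ be the average of $\hat h(z,s)$ over the radii, and construct $\operatorname{lev}$ from $\varphi$ by Lemma 14. Output an index $a\in[J]$ that maximizes $\operatorname{lev}(\pi_a)$.

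For each fixed $\pi$, one input entry affects one example. The reduction is therefore $(\varepsilon,\delta)$-private. Let $\nu$ be the distribution given by Lemma 13, and let $a_-$ and $a_+$ be the endpoints of its support. From now on the input is drawn from $\nu^n$.

*Accuracy gives a positive level.* Given $\pi$, the instances are i.i.d. from some $\mu_\pi\in\mathcal U_p$. Every neighbor of a vertex on the walk is within $J\le R$ of $\pi_1$. Hence the simulated labels agree with $f_{\pi_1}$, unless a uniformly drawn vertex falls within $2R$ of $\pi_1$. This happens somewhere in the sample with probability at most $n2^{-6R}\le\gamma$. Moreover,
$$d_{\mu_\pi}(\hat h,f_{\pi_1})\ge\frac p2\big(\bar\varphi-2^{-6R}\big)+\frac p2\big(1-\mathbb E_{a\sim\nu}P\varphi(\pi_a)\big).$$
On the event $\mathcal E:=\{d_{\mu_\pi}(\hat h,f_{\pi_1})\le\alpha\}$, it follows that $\mathbb E_{a\sim\nu}P\varphi(\pi_a)\ge\bar\varphi+\gamma$. Some $a\in[a_-,a_+]$ then has $\operatorname{lev}(\pi_a)\ge1$.

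*Levels decrease outside the support.* The hypothesis $\hat h$ depends on the walk only through $(\pi_a)_{a_-\le a\le a_+}$. Condition on this segment and on $\hat h$. By the Markov property and reversibility, the continuations from its two ends are simple random walks.

By Lemma 14, with probability at least $1-J\tau=1-\gamma$, every outward step from a vertex $v$ reaches a level below $\max\{\operatorname{lev}(v),1\}$. On this event,
$$\operatorname{lev}(\pi_a)<\max\{\operatorname{lev}(\pi_{a_-}),\operatorname{lev}(\pi_{a_+}),1\}\qquad\text{for all }a\notin[a_-,a_+].$$
If $\mathcal E$ also holds, every maximizer lies in $[a_-,a_+]$.

*Conclusion.* Lemma 13 gives $\mathbb P(\mathcal E)\le n\delta+2\gamma$. Replacing the simulated labels by the true ones changes this probability by at most $\gamma$. For some fixed $\pi$, the learner therefore has error at most $\alpha$ on $(\mu_\pi,f_{\pi_1})$ with probability at most $n\delta+3\gamma$. Let $\gamma\to0$. ∎

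## D Proofs for the Converse Direction

### D.1 General VC Classes

We first pass from separated trees to cell trees, by a coloring argument as in [BK25, Appendix A.1].

**Lemma 15.** *Suppose that there are $2\rho$-separated trees of every depth. Then $\operatorname{rk}(\mathcal F)=\infty$, for every $\eta\le\rho/2$ and every choice of partitions as in Section 3.*

**Proof.** For nonempty $V$, let $w(V)$ be one plus the largest depth of a $2\rho$-separated tree with functions in $V$. Set $w(\emptyset)=0$.

Suppose that the functions of such a tree of depth $k$ are partitioned into sets $V_1,\dots,V_N$. We claim that $\sum_cw(V_c)\ge k+1$. This is clear for $k=0$. For $k\geq1$, let $a_c$ and $b_c$ be the corresponding values in the two subtrees of the root. Both vectors have sum at least $k$, and $w(V_c)\ge\max\{a_c,b_c\}$. This proves the claim if the vectors differ. If they are equal, any $c$ with $a_c>0$ has $w(V_c)\ge a_c+1$, which again proves it.

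Define $t_0=0$ and $t_{k+1}=Nt_k+1$. We show by induction that the functions of a $2\rho$-separated tree of depth $t_k$ have rank at least $k$. The case $k=0$ is clear. In a tree of depth $t_{k+1}$, partition the functions by their cells under the root distribution. By the claim, each subtree of the root contains the functions of a separated tree of depth $t_k$ lying in a single cell. The two cells are far, since $2\rho-2\eta\ge\rho$. This completes the induction. ∎

**Proof of Theorem 8.** Suppose that the pair is privately learnable but $M_T\ne o(T)$. By Theorem 1, for some $\rho>0$ there are $2\rho$-separated trees of every depth. Take a private learner with $n\delta\le1/8$ that has error at most $\rho/16$ with probability at least $3/4$.

Take $J$ from Lemma 13 with $\gamma=1/8$. Choose an integer $b$ with $Je^{-b/8}\le1/8$, and set $\eta=\min\{\rho/16,1/(8n)\}$. By (1) and Lemma 15, there is a cell tree of depth $Jb$, for which we use the notation of Appendix A. Divide its levels into $J$ consecutive blocks of length $b$.

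*The reduction.* Draw a uniform branch $\sigma$. For each input entry $a$, independently draw a uniform level $t$ in block $a$ and a point $x\sim\mu_{\sigma_{<t}}$, and label it by $g_{\sigma_{\le t}}(x)$. Run the learner to obtain $\hat h$. Call level $t$ *correct* if
$$d_{\mu_{\sigma_{<t}}}(\hat h,g_{\sigma_{\le t}})<\rho/2,$$
and call a block *good* if at least $3/4$ of its levels are correct. Output the index of the last good block, or $1$ if there is none. This algorithm is $(\varepsilon,\delta)$-private. Let $\nu$ be its hard distribution from Lemma 13.

*Some block in the support is good.* Given $\sigma$, the instances are i.i.d. from a mixture $\mu\in\mathcal U$. All labels agree with $f_\sigma$, except with probability $n\eta\le1/8$. So $d_\mu(\hat h,f_\sigma)\le\rho/16$ with probability at least $5/8$. On this event, the average of $d_{\mu_{\sigma_{<t}}}(\hat h,g_{\sigma_{\le t}})$ over some block in the support of $\nu$ is at most $\rho/16+\eta\le\rho/8$. By Markov's inequality, this block is good.

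*No later block is good.* The bits of $\sigma$ after block $\max\operatorname{supp}\nu$ are independent of $\hat h$ and of the earlier bits. Sibling cells are far, so at most one value of $\sigma_t$ makes level $t$ correct. Each of these later levels is thus correct with conditional probability at most $1/2$. By the Azuma–Hoeffding inequality, the probability that some later block is good is at most $Je^{-b/8}\le1/8$.

The reduction succeeds with probability at least $1/2$, whereas Lemma 13 allows at most $1/4$. This is a contradiction. ∎

### D.2 Function Classes of VC Dimension 1

**Proof of Proposition 9.** One direction is Theorem 8. Conversely, suppose that $M_T=o(T)$. Then separated trees have bounded depth at every scale. Otherwise, Lemmas 15 and 4 would give a fixed $b$ with $M_{kb}\ge k/4$ for all $k$.

*Chains.* We use the order structure of [Ben15]. After relabeling by a fixed member of $\mathcal F$, assume that $\mathcal F$ contains the zero function. Identify functions with their supports. For a point $y$ in some member of $\mathcal F$, let $I(y)$ be the intersection of all members containing $y$. Note that $x\in I(y)$ if and only if $I(x)\subseteq I(y)$.

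If $x,y\in f$, the patterns $00$ and $11$ occur on $(x,y)$, so one of the other two does not. The sets $I(y)$, for $y\in f$, therefore form a chain with union $f$.

*Heights.* Fix $\alpha\in(0,1)$. Let $h(y)$ be the supremum of all $k$ for which there are $y_0,\dots,y_k\in I(y)$ and $\mu_1,\dots,\mu_k\in\mathcal U$ with $\mu_l(I(y_l)\setminus I(y_{l-1}))>\alpha$ for all $l$.

We claim that $h$ is bounded by some $H<\infty$. Given such a sequence, choose finite sets $Y_l\subseteq I(y_l)\setminus I(y_{l-1})$ with $\mu_l(Y_l)>\alpha$. Let $x_l\in Y_l$ have the smallest set $I(x_l)$. Choose $f_{l-1}\in\mathcal F$ containing $y_{l-1}$ but not $x_l$, and choose $f_k\in\mathcal F$ containing $y_k$.

Every $z\in Y_l\cup\dots\cup Y_k$ has $x_l\in I(z)$. Hence $f_s$ contains $Y_l$ for $s\ge l$, and is disjoint from it for $s<l$. Binary search over $f_0,\dots,f_k$ yields an $\alpha$-separated tree of depth $\lfloor\log_2(k+1)\rfloor$, which proves the claim.

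*Rounding.* Define
$$g(y):=\bigcap\{I(x):x\in I(y),\ h(x)=h(y)\}.$$
For each $x$ in this intersection and each $\mu\in\mathcal U$, we have $\mu(I(y)\setminus I(x))\le\alpha$. Otherwise, appending $y$ to a longest sequence for $x$ would give $h(y)>h(x)$. Continuity of measure along the countable chain gives $\mu(I(y)\setminus g(y))\le\alpha$.

For $y\in f$, the chain property also gives $g(y)=\bigcap\{I(x):x\in f,\ h(x)=h(y)\}$. So $g$ takes at most $H+1$ values on $f$, and all of them are subsets of $f$.

*The learner.* Each of $m$ batches, of size $n_0$, proposes $g(y)$ for a positive example $y$ with the largest $I(y)$. It proposes $\emptyset$ if it has no positive example or is not realizable.

Let $f$ be the target and $\mu$ the marginal. If $\mu(f)\le\alpha$, every proposal has error at most $\alpha$. Otherwise, the set $\{y\in f:\mu(f\setminus I(y))\le\alpha\}$ has mass at least $\alpha$, again by continuity along the chain. All proposals then have error at most $2\alpha$, except with probability $m(1-\alpha)^{n_0}$.

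Some proposal occurs at least $m/(H+2)$ times. For fixed $H,\varepsilon,\beta$, a choice $m=O(\log(2/\delta))$ makes this larger than the additive error in Theorem 12, with $K=1$ and confidence parameter $\beta/2$. The selection then returns one of the proposals. Taking $n_0=\lceil\alpha^{-1}\log(2m/\beta)\rceil$ shows that $2\alpha$ is privately attainable. Since $\alpha$ was arbitrary, the pair is privately learnable. ∎

**Proof of Proposition 10.** Choose increasing integers $T_i$ with $\phi(T_i)\le2^{-i-1}T_i$. Let $\mathcal X$ consist of a dummy point and disjoint ordered blocks $X_i$ of size $2^{T_i}-1$. Let $\mathcal F$ contain the indicators of the initial segments of each block, including the empty segment. This class has VC dimension one. Set
$$\mathcal U=\{\mu:\mu(X_i)\le2^{-i}\text{ for all }i\}.$$

The functions supported in the first $i$ blocks form a finite $2^{-i}$-cover of $\mathcal F$ under every $\mu\in\mathcal U$. Every finite class is agnostically learnable with $(\varepsilon,0)$-privacy [KLN+11], so the pair is privately learnable.

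For the online bound, choose a uniform target among the $2^{T_i}$ initial segments of $X_i$. In round $t$, put mass $2^{-i}$ on the $t$th query of binary search for this target, and the remaining mass on the dummy point. This adversary is oblivious. Whenever the query is drawn, its label is a fair coin given everything the learner has seen. Hence $M_{T_i}\ge2^{-i-1}T_i\ge\phi(T_i)$. ∎
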